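\documentclass[12pt,headings=big]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true]{hyperref}
\addtokomafont{title}{\rmfamily\itshape}

\newtheorem{theomain}{Theorem}
\renewcommand{\thetheomain}{\Alph{theomain}}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}[lemm]{Proposition}

\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Lo}{\mathrm{L}_0}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ex}{\operatorname{\mathbb{E}}}
\newcommand{\pr}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{How scrambled can an increasing set be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the lazy random walk on $\{0,1\}^N$, we show that the least dynamical variance of an increasing set of measure $1/2$ has order $N^{2/3}$, and that some such set satisfies a Gaussian concentration inequality at this rate for all deviations. The lower bound holds for the Glauber dynamics of every FKG measure.

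We also find the order of the minimum for every measure $p$, with a transition at $p\asymp N^{-1/2}$ and exact asymptotics on both sides of it. To describe the case of fixed $p$, we prove that half-cubes are essentially the only non-degenerate increasing sets whose spectrum concentrates around one level.
\end{abstract}

Let $\mu_0$ be a fully supported probability measure on $\{0,1\}^N$, and let $(X_n)_{n\ge0}$ be its Glauber dynamics: at each step, a uniformly chosen coordinate is resampled conditionally on the others. When $\mu_0$ is uniform, this is the lazy random walk. Let $\Lo$ be the averaging operator of the chain and put $\hat\mu_n(\varphi)=\frac1n\sum_{j=1}^n\varphi(X_j)$. The cost of estimating $\mu_0(\varphi)$ by $\hat\mu_n(\varphi)$ is governed by the \emph{dynamical variance}
\[\sigma^2(\varphi)=\Var(\varphi)+2\sum_{j\ge1}\Cov(\varphi,\Lo^j\varphi),\]
where variances and covariances refer to $\mu_0$.

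For the lazy walk, the indicator of a half-cube has dynamical variance of order $N$, the largest possible. Kloeckner \cite{K} observed that irregular sets can do much better. He called a family of sets \emph{scrambled} when $\sigma^2(\one_S)$ stays bounded, and suggested studying them further. Now many events one wants to sample are \emph{increasing}: if $x\in S$ and $y\ge x$ coordinatewise, then $y\in S$. How close to scrambled can such a set be?

The theory of noise sensitivity suggests the answer $\sqrt N$. An increasing set of measure bounded away from $0$ and $1$ needs at least order $\sqrt N$ steps to decorrelate \cite{BT,BKS}, and Mossel and O'Donnell \cite{MO} built examples needing only $N^{1/2+\varepsilon}$ steps. The correct answer turns out to be $N^{2/3}$.

We say that $\mu_0$ is \emph{FKG} if $\mu_0(x\vee y)\mu_0(x\wedge y)\ge\mu_0(x)\mu_0(y)$ for all $x,y$. This covers product measures, ferromagnetic Ising models on arbitrary graphs at all temperatures, and random-cluster measures with $q\ge1$.

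\begin{theomain}\label{theo:FKG}
If $\mu_0$ is FKG and $\varphi:\{0,1\}^N\to[0,1]$ is increasing with variance $v$, then
\[\sigma^2(\varphi)\ge 6v^{4/3}N^{2/3}-8v^{5/3}N^{1/3}-v.\]
\end{theomain}

In the next three statements $\mu_0$ is uniform. For $p\in2^{-N}\mathbb{Z}\cap(0,\frac12]$, consider the least integrated autocorrelation time
\[\tau_N(p)=\min\Big\{\frac{\sigma^2(\one_S)}{p(1-p)} \colon S\text{ increasing},\ \mu_0(S)=p\Big\}.\]
(The case $p>\frac12$ reduces to this one by complementing $S$ and exchanging $0$ and $1$.) We also set
\[\ell(p)=-\log(1-p),\qquad J(p)=\sum_{j\ge1}\frac{\ell(p)^j}{j\cdot j!},\qquad \kappa(p)=\Big(\frac{(1-p)\,\ell(p)J(p)}{p^2}\Big)^{2/3}.\]

\begin{theomain}\label{theo:cube}
Up to universal multiplicative constants, for all $N$ and $p$,
\[\tau_N(p)\asymp\sqrt{\frac{N}{\log\big(1+(Np^2)^{-1/3}\big)}}.\]
Moreover, let $N\to\infty$, with $p$ depending on $N$.
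\begin{enumerate}
\item[(i)] If $p\to p_\infty>0$, all limit points of $\tau_N(p)/\big(p(1-p)N^2\big)^{1/3}$ lie in $\big(6,\,6\kappa(p_\infty)\big]$.
\item[(ii)] If $p\to0$ and $Np^2\to\infty$, then $\tau_N(p)\sim 6\,(pN^2)^{1/3}$.
\item[(iii)] If $Np^2\to0$ and $\log(1/p)=o(N)$, then $\tau_N(p)\sim 4\sqrt{N/\log\frac1{Np^2}}$.
\end{enumerate}
\end{theomain}

By (ii), the constant $6$ in Theorem \ref{theo:FKG} is optimal. For fixed $p$ we do not find the exact constant, but $\kappa(\frac12)=1.1019\ldots$, so that for large $N$ the least dynamical variance of an increasing set of measure $\frac12$ lies between $0.944\,N^{2/3}$ and $1.042\,N^{2/3}$.

The gain over the generic rate $N$ persists far beyond the range of the CLT.

\begin{theomain}\label{theo:conc}
For all large enough $N$ there is an increasing set $S$ with $\mu_0(S)=\frac12$ and $\sigma^2(\one_S)\le1.042\,N^{2/3}$ such that, for every law $\mu$ of $X_0$, all $n\ge1$ and all $a>0$,
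\[\pr_\mu\Big[\big\lvert\hat\mu_n(\one_S)-\tfrac12\big\rvert\ge a\Big]\le 2\,\Big\lVert\frac{\mathrm d\mu}{\mathrm d\mu_0}\Big\rVert_{L^2(\mu_0)}\exp\Big(-\frac{na^2}{64\,N^{2/3}}\Big).\]
\end{theomain}

The examples of scrambled sets in \cite{K} have centered indicators which are eigenfunctions of $\Lo$. The strict lower bound in Theorem \ref{theo:cube}(i) holds because increasing sets cannot imitate these examples, even approximately. Write $f=\sum_A\hat f(A)\chi_A$, where $\chi_A(x)=\prod_{i\in A}(2x_i-1)$.

\begin{theomain}\label{theo:rigid}
Let $S=S_N$ be increasing sets with measures bounded away from $0$ and $1$, and let $f=\one_S$. Assume that for some $k=k_N>0$,
\begin{equation}\label{eq:eigen}
\sum_{A\ne\varnothing}\Big\lvert\frac{\lvert A\rvert}{k}-1\Big\rvert\,\hat f(A)^2\longrightarrow0.
\end{equation}
Then $k\to1$ and $\min_i\mu_0\big(S\mathbin{\triangle}\{x_i=1\}\big)\to0$.
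\end{theomain}

\section{Preliminary lemmas}

Scalar products and $L^q$ norms refer to $\mu_0$. The operator $\Delta=N(\mathrm{I}-\Lo)$ is self-adjoint and non-negative, and its kernel consists of the constants. With $\bar f=f-\mu_0(f)$, we set
\[\cE(f,g)=\langle f,\Delta g\rangle,\qquad \cE(f)=\cE(f,f),\qquad H(f)=\langle\bar f,\Delta^{-1}\bar f\rangle.\]
All our lower bounds come from the following standard fact.

\begin{lemm}\label{lemm:dual}
For all $f,g$ we have $\sigma^2(f)=2NH(f)-\Var(f)$ and $\Cov(f,g)^2\le H(f)\cE(g)$. In particular $H(f)\ge2\Cov(f,g)-\cE(g)$.
\end{lemm}

\begin{proof}
The operator $\Lo$ is an average of orthogonal projections, so its spectrum on centered functions lies in $[0,1)$. There $\sum_{j\ge0}\Lo^j=N\Delta^{-1}$, which gives the identity. For the rest, apply the Cauchy--Schwarz inequality to $\langle\Delta^{-1/2}\bar f,\Delta^{1/2}g\rangle$.
\end{proof}

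Except in Section \ref{sec:FKG}, $\mu_0$ is from now on uniform. Let $x^i$ be $x$ with its $i$-th coordinate flipped, and $\nabla_if(x)=f(x)-f(x^i)$. Then $\Delta=\frac12\sum_i\nabla_i$ and $\Delta\chi_A=\lvert A\rvert\chi_A$, so that
\[\cE(f)=\frac14\sum_i\lVert\nabla_if\rVert_2^2=\sum_A\lvert A\rvert\hat f(A)^2,\qquad H(f)=\sum_{A\neq\varnothing}\frac{\hat f(A)^2}{\lvert A\rvert}\le\Var(f)\le\cE(f).\]
Let $P_t=e^{-t\Delta}$. If $Y_0$ is uniform and $Y_t$ is obtained from it by resampling each coordinate independently with probability $1-e^{-t}$, then $\ex[f(Y_t)\mid Y_0]=P_tf(Y_0)$. Since $1/j\le\int_0^1e^{-jt}\,\mathrm dt+e^{-j}$ for $j\ge1$,
\begin{equation}\label{eq:Hint}
H(f)\le\int_0^1\langle f,P_tf\rangle\,\mathrm dt+\langle f,P_1f\rangle.
\end{equation}

The second lemma gathers the classical inequalities we need. See \cite[Chapters 9 and 10]{OD} for (a) and (b), and \cite[Chapter 6]{BLM} for (c).

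\begin{lemm}\label{lemm:classical}
On the uniform hypercube:
\begin{enumerate}
\item[(a)] $\langle f,P_tf\rangle\le\lVert f\rVert_{1+e^{-t}}^2$, and $\lVert f\rVert_4\le3^{d/2}\lVert f\rVert_2$ if $f$ has degree at most $d$;
\item[(b)] $\mu_0(u^2\log u^2)\le2\cE(u)$ whenever $\lVert u\rVert_2=1$;
\item[(c)] if $\lvert\nabla_if\rvert\le L$ for all $i$, then $\log\mu_0(e^{\theta\bar f})\le\theta^2NL^2/8$ for all $\theta\in\mathbb R$.
\end{enumerate}
\end{lemm}

\section{Chains with an FKG stationary measure}\label{sec:FKG}

Let $M(x)=\lvert x\rvert$ be the number of $1$'s in $x$. An observable with small dynamical variance must oscillate quickly. If it is increasing, this forces it to correlate with $M$, which moves slowly.

\begin{proof}[Proof of Theorem \ref{theo:FKG}]
Let $E_i$ be the conditional expectation given all coordinates but the $i$-th, so that $\Delta=\sum_i(\mathrm I-E_i)$. Let $\partial_if$ be the value of $f$ at $x_i=1$ minus its value at $x_i=0$, and let $w_i=E_ix_i\,(1-E_ix_i)\le\frac14$. Then
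\[\langle(\mathrm I-E_i)f,g\rangle=\mu_0(w_i\,\partial_if\,\partial_ig).\]
Set $B=\cE(\varphi,M)=\sum_i\mu_0(w_i\partial_i\varphi)$. As $0\le\partial_i\varphi\le1$, we have $\cE(\varphi)\le B$. Also $\cE(M)\le N/4$.

The FKG condition makes $E_ix_i$ increasing, hence $E_i\varphi$ is increasing too. By the FKG inequality \cite{FKG}, increasing functions have non-negative covariance, so
\[\Cov(\varphi,x_i)=\langle(\mathrm I-E_i)\varphi,x_i\rangle+\Cov(E_i\varphi,x_i)\ge\mu_0(w_i\partial_i\varphi).\]
Summing over $i$ gives $\Cov(\varphi,M)\ge B$.

Now let $\alpha\ge0$, $b=\alpha^2/2$ and $g=(\alpha-b)\varphi+bM$. We get
\[2\Cov(\varphi,g)\ge2(\alpha-b)v+2bB,\qquad \cE(g)\le(\alpha^2-b^2)B+\frac{b^2N}4\le2bB+\frac{\alpha^4N}{16}.\]
The unknown $B$ cancels in Lemma \ref{lemm:dual}, leaving $H(\varphi)\ge2\alpha v-\alpha^2v-\alpha^4N/16$. For $\alpha=2(v/N)^{1/3}$ this is $H(\varphi)\ge3v^{4/3}N^{-1/3}-4v^{5/3}N^{-2/3}$, which is the claim.
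\end{proof}

Testing against a slow macroscopic observable is a classical way to bound autocorrelation and mixing times from below; see Li and Sokal \cite{LS}, and Ding and Peres \cite{DP} for a bound valid for all ferromagnetic Ising models. Those results show that some observable is slow, while Theorem \ref{theo:FKG} constrains all bounded increasing ones.

When $\mu_0$ is uniform we have $\Delta M=\bar M$, so for an increasing set $S$
\begin{equation}\label{eq:russo}
\cE(\one_S)=\cE(\one_S,M)=\Cov(\one_S,M)=\frac12\sum_i\widehat{\one_S}(\{i\}).
\end{equation}
This well-known link between total influence and first Fourier level is central to the weak learning of monotone functions \cite{BT,OW}. It shows that the sets of \cite{MO} are far from optimal here: decorrelating within $N^{1/2+\varepsilon}$ steps forces $\cE(\one_S)\gtrsim N^{1/2-\varepsilon}$, and then $\sigma^2(\one_S)\gtrsim N^{1-2\varepsilon}$.

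\section{The uniform hypercube}

\subsection{Variance estimates}

For small sets, it is better to test against the tail of $M$.

\begin{prop}\label{prop:rare}
If $Np^2\le1$ and $T=\sqrt{\log\frac1{Np^2}}$, then $\displaystyle\tau_N(p)\ge\frac{4(1-p)\sqrt N}{T+3}-1$.
\end{prop}

\begin{proof}
Let $f$ be the indicator of an increasing set of measure $p$, and $v=p(1-p)$. We must prove $H(f)\ge2v^2/\big(p\sqrt N(T+3)\big)$, so we may assume $H(f)\le2p/\sqrt N$.

Put $\xi=(2M-N)/\sqrt N$ and $g=(\xi-T)_+$. Then $\mu_0(g)\le\frac12$, and Hoeffding's inequality gives
\[\cE(g)=\frac12\sum_i\mu_0\big((\nabla_ig)_+^2\big)\le2\mu_0(\xi>T)\le2e^{-T^2/2}=2p\sqrt N.\]
By Lemma \ref{lemm:dual}, $\Cov(f,g)\le2p$. Hence by \eqref{eq:russo},
\[2\cE(f)/\sqrt N=\mu_0(f\xi)\le pT+\mu_0(fg)\le p(T+3).\]
We conclude with $H(f)\ge v^2/\cE(f)$, which is again Lemma \ref{lemm:dual}.
\end{proof}

The upper bounds use a Poissonized variant of the random increasing sets of Talagrand \cite{T}; see also \cite{BBL,MO}. Fix real parameters $\lambda>0$ and $k\in(0,N/2)$, and put $r=2k/N$. Select each $z\in\{0,1\}^N$ independently with probability
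\[1-\exp\big(-\lambda(2r)^{\lvert z\rvert}(1-r)^{N-\lvert z\rvert}\big),\]
and let $R$ be the increasing set of all $x$ such that $x\ge z$ for some selected $z$. Define
\[\Lambda(x)=\lambda(1+r)^{\lvert x\rvert}(1-r)^{N-\lvert x\rvert},\qquad F=1-e^{-\Lambda},\qquad h=\one_R-F.\]
The function $F$ is deterministic, and $\mu_0(F)$ increases continuously from $0$ to $1$ with $\lambda$. Moreover
\begin{equation}\label{eq:varLambda}
\mu_0(\Lambda)=\lambda,\qquad\Var(F)\le\Var(\Lambda)=\lambda^2\big((1+r^2)^N-1\big)\le\lambda^2\big(e^{4k^2/N}-1\big).
\end{equation}

\begin{lemm}\label{lemm:random}
We have $\ex h(x)=0$ for all $x$, and $K(t):=\ex\langle h,P_th\rangle$ satisfies
\begin{equation}\label{eq:K}
K(t)=\ex\Big[e^{-\Lambda(Y_0)-\Lambda(Y_t)}\big(e^{\Lambda(Y_0\wedge Y_t)}-1\big)\Big]\le\lambda e^{-k(1-e^{-t})}.
\end{equation}
Consequently $\ex[\mu_0(h)^2]\le\lambda e^{-k}$, and $\ex H(h)\le(1+o(1))\lambda/k$ as $k\to\infty$.
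\end{lemm}

\begin{proof}
By the binomial formula, $\Lambda(x)=\sum_{z\le x}\lambda(2r)^{\lvert z\rvert}(1-r)^{N-\lvert z\rvert}$. Therefore
\[\pr[x\notin R]=e^{-\Lambda(x)},\qquad\pr[x\notin R,\ y\notin R]=e^{-\Lambda(x)-\Lambda(y)+\Lambda(x\wedge y)},\]
which gives both identities. As $\Lambda$ is increasing, the bracket in \eqref{eq:K} lies between $0$ and $\min\big(1,\Lambda(Y_0\wedge Y_t)\big)$. Finally $\Lambda(Y_0\wedge Y_t)/\lambda$ is a product of $N$ independent factors $1\pm r$, each of mean $1-r(1-e^{-t})/2$, which proves the inequality. The consequences follow by letting $t\to\infty$ and from \eqref{eq:Hint}.
\end{proof}

We can then adjust the measure exactly. Given a random increasing set $R'$, add maximal points of its complement, or remove minimal points, one at a time. This yields an increasing set $S$ of measure $p$ with $\lVert\one_S-\one_{R'}\rVert_2^2=\lvert\mu_0(R')-p\rvert$. Since $\sqrt H$ is a semi-norm dominated by the $L^2$ norm,
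\begin{equation}\label{eq:adjust}
\big(\ex H(\one_S)\big)^{1/2}\le\big(\ex H(\one_{R'})\big)^{1/2}+\big(\ex[(\mu_0(R')-p)^2]\big)^{1/4}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo:cube}]
The lower bounds in (i)--(iii) follow from Theorem \ref{theo:FKG} and Proposition \ref{prop:rare}, apart from the strictness in (i), which is Proposition \ref{prop:strict} below. We now consider five regimes. Any sequence of pairs $(N,p)$ with $N\to\infty$ has a subsequence in one of them, so the uniform estimate will follow too.

In the first three regimes we take $N^{1/3}\lesssim k\le\sqrt N$, we choose $\lambda$ so that $\mu_0(F)=p$, and we adjust $R$ to a set $S$ of measure $p$. We shall see that $\lambda$ stays bounded, so the last term of \eqref{eq:adjust} decays faster than any power of $N$ and is negligible. Since $\ex h=0$, we have $\ex H(\one_R)=H(F)+\ex H(h)$.

\medskip\noindent\emph{Regime 1: $p\to p_\infty>0$.} Write $\ell=\ell(p_\infty)$, $J=J(p_\infty)$ and $q=1-p_\infty=e^{-\ell}$. Take $k=\gamma N^{1/3}$ with $\gamma=\big(J/(8\ell^2)\big)^{1/3}$. By \eqref{eq:varLambda}, $\Lambda/\lambda\to1$ in $\mu_0$-probability, hence $\lambda\to\ell$.

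Fix $y>0$. The factors of $\Lambda(Y_0\wedge Y_{y/k})/\lambda$ have variance at most $r^2=o(1/N)$, so this product tends in probability to $e^{-y}$, the limit of its mean. Thus $K(y/k)\to q^2(e^{\ell e^{-y}}-1)$. As $K(y/k)\le\lambda e^{-y/2}$ for $y\le k$, dominated convergence in \eqref{eq:Hint} gives
\[\limsup\,k\ex H(h)\le q^2\int_0^\infty\big(e^{\ell e^{-y}}-1\big)\,\mathrm dy=q^2J.\]
Next, $F=\Phi(\log\Lambda)$ where $\Phi(y)=1-e^{-e^y}$ satisfies $0\le\Phi'\le1/e$ and $\Phi'(\log\ell)=\ell q$. Along each edge, $\log\Lambda$ changes by $\beta:=\log\frac{1+r}{1-r}\sim4k/N$. Hence
\[H(F)\le\cE(F)\sim\frac N4(\beta\ell q)^2\sim\frac{4\ell^2q^2k^2}N.\]
Altogether,
\[\limsup N^{1/3}\ex H(\one_S)\le q^2\big(J/\gamma+4\ell^2\gamma^2\big)=3q^2(\ell J)^{2/3},\]
which is the upper bound in (i).

\medskip\noindent\emph{Regime 2: $p\to0$ and $Np^2\to\infty$.} For $k\le\sqrt N$, \eqref{eq:varLambda} gives $\lambda-e^4\lambda^2/2\le\mu_0(F)\le\lambda$ for every $\lambda$. Our choice thus satisfies $\lambda\sim p$, and
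\begin{equation}\label{eq:smallp}
\ex H(\one_S)\le(1+o(1))\Big(\frac pk+p^2\big(e^{4k^2/N}-1\big)\Big).
\end{equation}
For $k=\frac12(N/p)^{1/3}=o(\sqrt N)$ the right-hand side is $(3+o(1))p^{4/3}N^{-1/3}$, proving (ii).

\medskip\noindent\emph{Regime 3: $p\asymp N^{-1/2}$.} The bound \eqref{eq:smallp} still holds, and $k=\sqrt N$ gives a set with $H(\one_S)=O(p/\sqrt N)$. With Theorem \ref{theo:FKG} we get $\tau_N(p)\asymp\sqrt N$.

\medskip\noindent\emph{Regime 4: $Np^2\to0$ and $\log(1/p)=o(N)$.} Define $T$ as in Proposition \ref{prop:rare}, so that $T\to\infty$ and $T=o(\sqrt N)$. We damp the slow part $F$ by taking a product with a set from Regime 3.

Fix $\eta\in(0,1)$, on which constants may depend. Let $N_2=\lceil\eta N\rceil$ and $N_1=N-N_2$, and let $p_2$ be the power of $2$ in $[N^{-1/2},2N^{-1/2})$. Regime 3 provides an increasing set $S_2\subset\{0,1\}^{N_2}$ of measure $p_2$ with $H(\one_{S_2})+p_2^2=O(p_2/\sqrt N)$.

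Put $p_1=p/p_2\le e^{-T^2/2}$ and construct $R$ in $\{0,1\}^{N_1}$ with $r=T/\sqrt N$, so that $k=rN_1/2\sim(1-\eta)T\sqrt N/2$. Uniformly for $\lambda\le2p_1$,
\[\mu_0(\Lambda^{1+\eta})=\lambda^{1+\eta}\Big(1+\frac{\eta(1+\eta)}2r^2+O(r^4)\Big)^{N_1}\le2\lambda\,e^{-(\eta^3+o(1))T^2/2}=o(\lambda/T).\]
Both $\Lambda-F$ and $F^2$ lie in $[0,\Lambda^{1+\eta}]$. Choosing $\lambda$ so that $\mu_0(F)=p_1$, we thus have $\lambda\sim p_1$ and $\lVert F\rVert_2^2=o(p_1/T)$.

The Fourier expression of $H$ shows that $H(g_1\otimes g_2)\le\big(H(g_1)+\mu_0(g_1)^2\big)\lVert g_2\rVert_2^2$, and likewise with the factors exchanged. Therefore
\begin{align*}
\ex H(\one_{R\times S_2})&=H(F\otimes\one_{S_2})+\ex H(h\otimes\one_{S_2})\\
&\le o\Big(\frac{p_1p_2}{T\sqrt N}\Big)+(1+o(1))\frac{p_1p_2}k=(1+o(1))\frac pk.
\end{align*}
Since $\log(k/p)\le T^2/2+2\log N=o(k)$, we have $e^{-k/2}=o(p/k)$, and the cost of adjusting $R\times S_2$ by \eqref{eq:adjust} is negligible. Thus $\tau_N(p)\le(2+o(1))N/k$. Letting $\eta\to0$ proves (iii).

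\medskip\noindent\emph{Regime 5: $\log(1/p)\asymp N$.} For any set $S$ of measure $p$, Lemma \ref{lemm:classical}(a) gives $\langle\one_S,P_t\one_S\rangle\le p^{1+\tanh(t/2)}\le p^{1+t/3}$ for $t\in[0,1]$. So $H(\one_S)=O(p/N)$ by \eqref{eq:Hint}. As $H\ge\Var/N$, we get $1\le\tau_N(p)=O(1)$.
\end{proof}

Talagrand's sets correspond to $k\asymp\sqrt N$, a choice which maximizes the order of the edge boundary. In Regime 1 the smaller value $k\asymp N^{1/3}$ balances the contribution $1/k$ of the fast part $h$ against the contribution $k^2/N$ of the slow part $F$.

\subsection{A concentration inequality}

We keep the construction of Regime 1 with $p=\frac12$, for which $\gamma=0.601\ldots$

\begin{prop}\label{prop:transport}
For large $N$ there is an increasing set $S$ of measure $\frac12$ such that $\varphi=\one_S-\frac12$ satisfies $\sigma^2(\varphi)\le1.042\,N^{2/3}$ and
\[\lvert\mu_0(\varphi u^2)\rvert\le8N^{-1/6}\sqrt{\cE(u)}\qquad\text{whenever }\lVert u\rVert_2=1.\]
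\end{prop}

\begin{proof}
Let $\tilde h=\one_S-F$, so that $\varphi=\bar F+\tilde h$, $\mu_0(\tilde h)=0$ and $\lvert\tilde h\rvert\le1$. Let $\Pi_d$ be the orthogonal projection onto functions of degree at most $d$. Take $d=k/7$ and put $Z=\lVert\Pi_{2d}\tilde h\rVert_2^2$. By Lemma \ref{lemm:random},
\[9^d\ex Z\le2\cdot9^d\big(e^{2d}K(1)+\ex\lvert\mu_0(h)\rvert\big)=O(e^{-0.03k}),\]
since $(2+\log9)/7<0.6$, $1-e^{-1}>0.63$ and $(\log 9)/7<0.32$. Also $\ex\sigma^2(\one_S)\le1.0414\,N^{2/3}$ for large $N$. By Markov's inequality we can fix a realization with both $\sigma^2(\one_S)\le1.042\,N^{2/3}$ and $9^dZ\le1/N$.

Let $\lVert u\rVert_2=1$, $u_1=\Pi_du$ and $m=\mu_0(u)$. First,
\[\lvert\mu_0(\tilde h(u^2-u_1^2))\rvert\le\lVert u-u_1\rVert_2\lVert u+u_1\rVert_2\le2\sqrt{\cE(u)/d}.\]
Second, $u_1^2-m^2$ has degree at most $2d$, so Lemma \ref{lemm:classical}(a) gives
\[\lvert\mu_0(\tilde hu_1^2)\rvert=\lvert\langle\Pi_{2d}\tilde h,u_1^2-m^2\rangle\rvert\le\sqrt Z\,\lVert u_1-m\rVert_4\lVert u_1+m\rVert_4\le2\sqrt{\cE(u)/N}.\]
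Third, $\lvert\nabla_iF\rvert\le\beta/e$. The variational inequality for entropy and Lemma \ref{lemm:classical}(b), (c) give, for all $\theta\in\mathbb R$,
\[\theta\mu_0(\bar Fu^2)\le\mu_0(u^2\log u^2)+\log\mu_0(e^{\theta\bar F})\le2\cE(u)+\frac{\theta^2N\beta^2}{8e^2},\]
whence $\lvert\mu_0(\bar Fu^2)\rvert\le(\beta/e)\sqrt{N\cE(u)}$. The sum of the three bounds is
\[\big(2\sqrt{7/\gamma}+4\gamma/e+o(1)\big)N^{-1/6}\sqrt{\cE(u)},\]
and $2\sqrt{7/\gamma}+4\gamma/e<7.8$.
\end{proof}

This is a transportation-information inequality for one observable. That such inequalities yield concentration is known, see Guillin, L\'eonard, Wu and Yao \cite{GLWY}; we give a short argument in discrete time.

\begin{proof}[Proof of Theorem \ref{theo:conc}]
Let $\theta\in\mathbb R$ and $\rho=\exp(16\theta^2N^{2/3})$. If $\lVert u\rVert_2=1$, Proposition \ref{prop:transport} and Jensen's inequality give
\[\langle u,\Lo u\rangle\le e^{-\cE(u)/N}\le\rho\exp\big(-8\lvert\theta\rvert N^{-1/6}\sqrt{\cE(u)}\big)\le\rho\,\mu_0(e^{-\theta\varphi}u^2).\]
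As $\Lo$ is non-negative, this means that $\Lo^{1/2}e^{\theta\varphi/2}$ has norm at most $\sqrt\rho$ on $L^2$. Hence $U=\Lo^{1/2}e^{\theta\varphi}\Lo^{1/2}$ has norm at most $\rho$, and
\[\ex_\mu e^{\theta n\hat\mu_n(\varphi)}=\Big\langle\frac{\mathrm d\mu}{\mathrm d\mu_0},\Lo^{1/2}U^n\one\Big\rangle\le\Big\lVert\frac{\mathrm d\mu}{\mathrm d\mu_0}\Big\rVert_2\,\rho^n.\]
Markov's inequality with $\theta=\pm a/(32N^{2/3})$ finishes the proof.
\end{proof}

From any starting point, a burn-in of $\lceil\frac12N\log N\rceil$ steps brings the squared $L^2$ norm of the density below $(1+1/N)^N\le e$. By the CLT and Theorem \ref{theo:FKG}, for large $N$ no increasing set of measure $\frac12$ satisfies the inequality with $1.88$ in place of $64$.

General inequalities involving the dynamical variance reach the rate $na^2/N^{2/3}$ only for small deviations. The one used in \cite{K} requires $a\lesssim N^{-4/3}$, and Paulin's Bernstein inequality \cite{P} requires $a\lesssim N^{-1/3}$. Theorem \ref{theo:conc} has no such restriction.

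\section{Increasing sets and approximate eigenfunctions}

Let $S$ be increasing, $f=\one_S$, $p=\mu_0(S)$ and $v=p(1-p)$. Put $\pi_i=\lvert\nabla_if\rvert$, let $\cP(x)=\{i\colon\pi_i(x)=1\}$ be the set of pivotal coordinates, and let
\[s(x)=\lvert\cP(x)\rvert=2\lvert\Delta f(x)\rvert.\]
(The maximum of $s$ is the local total variation $W(f)$ of \cite{K}.) If $\bar f$ is an eigenfunction, then $s$ is constant on $S$ and on its complement. Monotonicity, however, forces $s$ to vary near the boundary.

\begin{lemm}\label{lemm:edge}
Let $i\in\cP(x)$ and $y=x^i$. For every $j\in\cP(y)\setminus\{i\}$ we have $f(x^j)=f(x)$ and $\cP(x^j)\subset\cP(x)$. Moreover
\[\sum_{j\in\cP(y)\setminus\{i\}}\nabla_js(x)+\sum_{l\in\cP(x)\setminus\{i\}}\nabla_ls(y)\ge(s(x)-1)(s(y)-1).\]
\end{lemm}

\begin{proof}
We prove the first assertion for both endpoints of the edge, so we may assume $x\in S$ and $y\notin S$. For $j$ and $l$ as in the sums, we have $x_j=y_j=0$ and $x_l=y_l=1$. Thus $x^j\in S$. If $m\in\cP(x^j)$, then $m\ne j$ and $x^m\le(x^j)^m\notin S$, so $m\in\cP(x)$. Symmetrically, $y^l\notin S$ and $\cP(y^l)\subset\cP(y)$.

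The two sums therefore count the pivotal coordinates lost when passing from $x$ to $x^j$ and from $y$ to $y^l$. Each pair $(j,l)$ accounts for at least one loss. Indeed, if $(x^j)^l\in S$ then $l\notin\cP(x^j)$. Otherwise $(y^l)^j\le(x^j)^l$ is not in $S$, and $j\notin\cP(y^l)$.
\end{proof}

This is not yet enough, since large gradients are compatible with $s$ being nearly constant on most of each side. We shall show that these gradients persist for a time of order $1/k$, which rules this out.

\begin{proof}[Proof of Theorem \ref{theo:rigid}]
Passing to subsequences, we may assume that $k$ is bounded or tends to infinity. In both cases \eqref{eq:eigen} gives $\mu_0(s)=4\cE(f)=(4v+o(1))k$.

Suppose that $k$ is bounded. By Kahn, Kalai and Linial (see \cite[Section 9.6]{OD}), a Boolean function with variance bounded below and $\cE$ bounded above has a coordinate $i$ with $\mu_0(\pi_i)$ bounded below. As $\hat f(\{i\})=\mu_0(\pi_i)/2$, \eqref{eq:eigen} forces $k\to1$, and then $\varepsilon:=\sum_{\lvert A\rvert\ge2}\hat f(A)^2\to0$. By Friedgut, Kalai and Naor \cite{FKN}, $f$ agrees outside a set of measure $O(\varepsilon)$ with a constant, some $x_j$ or some $1-x_j$. Our assumptions leave only $x_j$.

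Suppose now that $k\to\infty$; we seek a contradiction. Fix $\delta>0$, let $t=\delta/k$, and consider the semi-norm
\[[g]=\ex\lvert g(Y_0)-g(Y_t)\rvert.\]
It is unchanged when $g$ is composed with $x\mapsto x^i$, and $\lVert g-P_tg\rVert_1\le[g]\le2\lVert g\rVert_1$.

\medskip\noindent\emph{Step 1: pivotal coordinates persist.} Since $\nabla_if$ takes integer values,
\begin{align}
\sum_i[\pi_i]\le\sum_i[\nabla_if]&\le\sum_i\ex\lvert\nabla_if(Y_0)-\nabla_if(Y_t)\rvert^2\notag\\
&=8\sum_A\lvert A\rvert\big(1-e^{-t\lvert A\rvert}\big)\hat f(A)^2\le(2\delta+o(1))k.\label{eq:persist}
\end{align}
The last inequality uses \eqref{eq:eigen}, the bound $v\le\frac14$, and the fact that $y\mapsto y(1-e^{-\delta y})$ is Lipschitz on $[0,\infty)$.

\medskip\noindent\emph{Step 2: $s$ is nearly constant on each side.} By \eqref{eq:persist}, $\lVert\Delta f-P_t\Delta f\rVert_1\le(\delta+o(1))k$. The function $y\mapsto(ye^{-\delta y}-e^{-\delta})^2$ is Lipschitz on $[0,\infty)$ and vanishes at $1$, so \eqref{eq:eigen} gives $\lVert k^{-1}P_t\Delta f-e^{-\delta}\bar f\rVert_2\to0$. Hence $\limsup\lVert k^{-1}\Delta f-\bar f\rVert_1\le2\delta$. As this holds for every $\delta$,
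\[\big\lVert s/k-2\lvert\bar f\rvert\big\rVert_1\to0.\]
Call $x$ \emph{typical} if $\big\lvert s(x)/k-2\lvert\bar f(x)\rvert\big\rvert\le\varepsilon_N$, where $\varepsilon_N\le1$ tends to $0$ slowly enough for the atypical points to have measure $o(1)$. Then $s\le3k$ at typical points, and the integral of $s$ over the atypical points is $o(k)$.

Let $G_i(x)=\pi_i(x)$ if both $x$ and $x^i$ are typical, let $G'_i(x)=\pi_i(x)$ if $x$ is typical, and let these functions vanish otherwise. Then $G_i(x^i)=G_i(x)$, and
\begin{equation}\label{eq:G}
\sum_iG_i\le\sum_iG'_i\le3k,\qquad\sum_i\lVert\pi_i-G'_i\rVert_1\le\sum_i\lVert\pi_i-G_i\rVert_1=o(k).
\end{equation}
We now estimate in two ways the quantity $Q=\sum_j\langle u_j,\nabla_j\psi\rangle$, where
\[u_j(x)=\frac1k\sum_{i\ne j}G_i(x^i)G'_j(x^i),\qquad\psi=\min(s/k,3)-2\lvert\bar f\rvert.\]

\medskip\noindent\emph{Step 3: $Q$ is large.} If $G_i(x)=1$ and $j\in\cP(x^i)\setminus\{i\}$, the first part of Lemma \ref{lemm:edge} shows that $\nabla_j\psi(x)=\nabla_js(x)/k$. Symmetrizing under $x\mapsto x^i$ and using the second part, we get
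\begin{align*}
Q&=\frac1{k^2}\sum_i\int G_i(x)\sum_{j\in\cP(x^i)\setminus\{i\}}\nabla_js(x)\,\mathrm d\mu_0(x)\\
&\ge\frac1{2k^2}\sum_i\int G_i(x)\,(s(x)-1)(s(x^i)-1)\,\mathrm d\mu_0(x).
\end{align*}
Where $G_i=1$, the product $(s(x)-1)(s(x^i)-1)$ equals $(4v+o(1))k^2$ uniformly. Also $\sum_i\mu_0(G_i)=(4v+o(1))k$. Thus $Q\ge(8v^2+o(1))k$.

\medskip\noindent\emph{Step 4: $Q$ is small.} By \eqref{eq:G} we have $0\le u_j\le3$ and $\sum_j\mu_0(u_j)\le9k$, so $\sum_j\lVert u_j\rVert_2^2\le27k$. By \eqref{eq:G} and \eqref{eq:persist},
\[\sum_j[u_j]\le\frac1k\sum_{i,j}[G_iG'_j]\le3\sum_i[G_i]+3\sum_j[G'_j]\le(12\delta+o(1))k.\]
Moreover $-2\le\psi\le3$ and $\lVert\psi\rVert_1\to0$. So $\lvert\nabla_j\psi\rvert\le5$, and
\[\sum_j\lVert\nabla_jP_t\psi\rVert_2^2=4\sum_A\lvert A\rvert e^{-2t\lvert A\rvert}\hat\psi(A)^2\le\frac{\lVert\psi\rVert_2^2}t=o(k).\]
Since $P_t$ is self-adjoint and commutes with $\nabla_j$, we obtain
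\[Q=\sum_j\langle u_j-P_tu_j,\nabla_j\psi\rangle+\sum_j\langle u_j,\nabla_jP_t\psi\rangle\le(60\delta+o(1))k,\]
using the Cauchy--Schwarz inequality for the second sum. As $v$ is bounded below, this contradicts Step 3 when $\delta$ is small.
\end{proof}

We can now complete the proof of Theorem \ref{theo:cube}.

\begin{prop}\label{prop:strict}
If $p\to p_\infty>0$, then $\liminf\tau_N(p)/(vN^2)^{1/3}>6$.
\end{prop}

\begin{proof}
Otherwise, along a subsequence there are increasing sets of measure $p$ whose indicators satisfy $H(f)\le(3+o(1))v^{4/3}N^{-1/3}$. Put $k=\cE(f)/v$ and $v_1=\sum_i\hat f(\{i\})^2$. By \eqref{eq:russo}, $v_1\ge4v^2k^2/N$. Expanding the squares shows that
\[H(f)=\frac vk+v_1\Big(1-\frac1k\Big)^2+D,\qquad\text{where }D=\sum_{\lvert A\rvert\ge2}\Big(\frac{\lvert A\rvert}k-1\Big)^2\frac{\hat f(A)^2}{\lvert A\rvert}.\]
The first two terms force $k\asymp N^{1/3}$. Since $v/k+4v^2k^2/N\ge3v^{4/3}N^{-1/3}$, they also force $D=o(N^{-1/3})$. By the Cauchy--Schwarz inequality, the sum in \eqref{eq:eigen} is at most $v_1+\sqrt{D\,\cE(f)}$. This tends to $0$, as $v_1\le H(f)$. Theorem \ref{theo:rigid} then gives $k\to1$, a contradiction.
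\end{proof}

Without monotonicity there are many Boolean eigenfunctions of high level, such as the locally stable functions of Gross and Grupel \cite{GG}. The structure theorems of \cite{FKN} and of Kindler and Safra \cite{KS} concern low levels, and the new content of Theorem \ref{theo:rigid} is that $k$ may grow at any speed. Galicza \cite{G} showed that an increasing set may have many pivotal coordinates at almost every point, so the obstruction does not come from points far from the boundary.

The exact constant in Theorem \ref{theo:cube}(i) remains open. We do not know whether the value $6\kappa(p_\infty)$ given by the random construction is optimal.

\end{document}
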